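\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\Real{\mathbb{R}}
\def\PD{\mathrm{PD}}
\def\Sym{\mathrm{Sym}}
\def\GL{\mathrm{GL}}
\def\SL{\mathrm{SL}}
\def\SO{\mathrm{SO}}
\def\<{\langle}
\def\>{\rangle}
\def\cN{\mathcal{N}}
\def\cL{\mathcal{L}}
\def\cU{\mathcal{U}}
\def\cD{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Classification of Bregman quasi-Newton Updates:\\
Rank-Two Formulae and Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanamori and Ohara showed that the Bregman divergence of a potential $V(\det B)$ yields an explicit quasi-Newton update, namely a rescaling of the current matrix plus a correction of rank two. They also showed that, among these potentials, only the power potentials give an affine invariant update. We remove the restriction to functions of the determinant from both results. In dimension $n\geq4$ we determine all $C^3$ potentials with positive definite Hessian whose update is a rescaling plus a correction of rank at most two, and we give the update formulae. Those whose update exists for every positive curvature pair are parametrized by a positive semidefinite matrix $K$ and a function of one variable. The potentials $V(\det B)$ are the case $K=0$, and the remaining updates have the same order of cost. For $n\geq2$ and arbitrary $C^1$ potentials, we prove that the update determines the divergence up to a constant factor. It follows that the power potentials give the only affine invariant updates obtainable from any Bregman divergence.
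\end{abstract}

\section{Introduction}
\label{sec:intro}
This article asks which Bregman divergences lead to quasi-Newton updates of the familiar low-rank form, and which lead to updates that do not depend on the coordinate system. To minimize a smooth function $f:\Real^n\to\Real$, a quasi-Newton method takes steps $x_{k+1}=x_k-\alpha_kB_k^{-1}\nabla f(x_k)$, where $B_k$ belongs to the cone $\PD(n)$ of symmetric positive definite matrices. Put
\[
s=x_{k+1}-x_k,\qquad y=\nabla f(x_{k+1})-\nabla f(x_k),
\]
and assume $s^\top y>0$. The next matrix has to satisfy the secant condition $B_{k+1}s=y$. The usual choice is
\[
B^{BFGS}[B_k;s,y]=B_k-\frac{B_kss^\top B_k}{s^\top B_ks}+\frac{yy^\top}{s^\top y}.
\]

A strictly convex $C^1$ function $\varphi:\PD(n)\to\Real$ is called a potential. Its Bregman divergence $D_\varphi(P,Q)=\varphi(P)-\varphi(Q)-\<\nabla\varphi(Q),P-Q\>$ defines the variational problem
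\begin{equation}
\label{eq:problem}
\min_{B\in\PD(n)}\ D_\varphi(B,B_k)\quad\text{subject to}\ \ Bs=y.
\end{equation}
Fletcher \cite{Fletcher} proved that for $\varphi=-\log\det$ the solution is $B^{BFGS}[B_k;s,y]$. A squared weighted Frobenius norm leads to the older least-change formulae of Greenstadt \cite{Greenstadt}; see also \cite{DS,GGS}.

Kanamori and Ohara \cite{KO1,KO2} solved \eqref{eq:problem} for the $V$-potentials of Ohara and Eguchi \cite{OE}. These are the functions $V(\det B)$, where $V$ is $C^3$ and
\begin{equation}
\label{eq:V}
\nu(z):=-zV'(z)>0,\qquad \beta(z):=\frac{z\nu'(z)}{\nu(z)}<\frac1n\qquad(z>0).
\end{equation}
Their $V$-BFGS formula \cite[Theorem 4]{KO1} is the self-scaling update
\begin{equation}
\label{eq:VBFGS}
B_{k+1}=\theta\Big(B_k-\frac{B_kss^\top B_k}{s^\top B_ks}\Big)+\frac{yy^\top}{s^\top y},
\qquad \theta=\frac{\nu(\det B_{k+1})}{\nu(\det B_k)}.
\end{equation}
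It is always invariant under $\SL(n)$, and it is invariant under $\GL(n)$ only when $\nu$ is a multiple of a power \cite[Theorems 5 and 6]{KO1}. For other potentials, \cite{KO1} gives only an implicit expression through the Fenchel conjugate.

We treat both questions without assuming a special form of $\varphi$. The first result extends \eqref{eq:VBFGS} and shows that the extension is the largest possible. For every positive semidefinite $K$ we construct potentials for which \eqref{eq:problem} always has a solution, given by
\begin{equation}
\label{eq:main}
B_{k+1}=\frac{t}{t_k}\Big(B_k-\frac{ww^\top}{s^\top w}\Big)+\frac{\hat y\hat y^\top}{s^\top\hat y},
\qquad w=B_ks-t_kKs,\quad \hat y=y-tKs.
\end{equation}
Here $t_k$ is a number attached to $B_k$, and $t=t_{k+1}$ is the root of a monotone scalar equation. Conversely, let $n\geq4$ and let $\varphi$ be $C^3$ with positive definite Hessian. If \eqref{eq:problem} always has a solution, and this solution differs from a multiple of $B_k$ by rank at most two, then $\varphi$ is one of these potentials up to an affine function. Theorem \ref{thm:class} also classifies the case in which a solution need not exist. The second result, Theorem \ref{thm:inv}, holds for all $n\geq2$ and all potentials. Invariance of the update under $\SL(n)$ forces $\varphi$ to be a function of the determinant, and invariance under $\GL(n)$ forces it to be a power potential, up to a factor and an affine function.

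Several earlier results are close to ours. Ishi \cite{Ishi} proved that every $\SL(n)$-invariant Hessian \emph{metric} on $\PD(n)$ comes from a function of the determinant. Our hypothesis concerns only the solutions of \eqref{eq:problem}, and the new step is to recover the divergence from them. Logarithmic barriers have been characterized by self-scaledness \cite{HG} and by differential equations \cite{Hildebrand}; neither property is assumed here. Updating a shifted matrix by a shifted secant condition, as \eqref{eq:main} does, is an idea found in the methods of Vl\v{c}ek and Luk\v{s}an \cite{VL}, and self-scaling is due to Oren and Luenberger \cite{OL}. What we add is a variational principle that fixes the shift and the scaling together, and the converse theorem.

The article is organized as follows. Section \ref{sec:potentials} constructs the potentials. Section \ref{sec:updates} derives their updates and states the classification. Invariance is studied in Section \ref{sec:invariance}, and Section \ref{sec:conclusion} lists the questions left open. The two longer proofs are given in the Appendix.

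We use the following notation. Throughout, $n\geq2$ and $\Real_+=(0,\infty)$. The space $\Sym(n)$ of real symmetric matrices carries the inner product $\<X,Y\>=\tr(XY)$, the spectral norm $\|X\|$, and the semidefinite order $\succeq$. For vectors $a,b$ we write $a\circ b=ab^\top+ba^\top$. For $s\neq0$ we put
\[
\cN_s=\{s\circ\lambda~|~\lambda\in\Real^n\}.
\]
This space has dimension $n$ and is the orthogonal complement of $\{X~|~Xs=0\}$. It consists of the matrices whose quadratic form vanishes on $s^\perp$, that is, has the linear factor $\xi\mapsto s^\top\xi$. Hence $\cN_s\cap\cN_{s'}=\Real\,(s\circ s')$ for linearly independent $s,s'$, and a nonzero matrix lies in $\cN_s$ for at most two lines $\Real s$.

\section{Bregman Divergences defined from Scaled Potentials}
\label{sec:potentials}
We first name the properties of \eqref{eq:problem} that will be studied. We then construct potentials from two ingredients, a base function of a matrix and a scale function of one variable.

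\subsection{Projection onto the secant condition}
The solution of \eqref{eq:problem} is unique when it exists, and we denote it by $B^\varphi[B_k;s,y]$. The problem is convex and $\PD(n)$ is open. Thus, as in \cite[Theorem 3]{KO1}, for $B,B'\in\PD(n)$ we have
\begin{equation}
\label{eq:opt}
B'=B^\varphi[B;s,y]\iff B's=y\ \ \text{and}\ \ \nabla\varphi(B')-\nabla\varphi(B)\in\cN_s.
\end{equation}

\begin{definition}
A potential $\varphi$ is \emph{regular} if it is $C^3$ and its Hessian is everywhere positive definite. It is \emph{solvable} if $B^\varphi[B;s,y]$ exists whenever $B\in\PD(n)$ and $s^\top y>0$. It has the \emph{scaled rank-two property} if, whenever $B'=B^\varphi[B;s,y]$ exists,
\[
\rank(B'-\theta B)\leq2\quad\text{for some }\theta\in\Real.
\]
Two potentials $\varphi,\chi$ are \emph{equivalent} if $\chi-a\varphi$ is affine for some $a>0$, that is, if $D_\chi=aD_\varphi$.
\end{definition}
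The number $\theta$ may depend on $(B,s,y)$ in any way, and nothing is assumed about the range of the correction.

\subsection{Base functions}
\begin{definition}[base function]
A base function $\varphi_0$ with domain $\cU\subset\Sym(n)$ is one of the following:
\[
\begin{array}{llll}
(\mathrm{L}_+)&\varphi_0(A)=-\log\det(A-K),&\cU=\{A\succ K\},&K\in\Sym(n);\\[1mm]
(\mathrm{L}_-)&\varphi_0(A)=-\log\det(K-A),&\cU=\{A\prec K\},&K\in\PD(n);\\[1mm]
(\mathrm{F})&\varphi_0(A)=\frac12\tr(WAWA),&\cU=\Sym(n),&W\in\PD(n).
\end{array}
\]
\end{definition}
The gradient $\Theta=\nabla\varphi_0(A)$ equals $-(A-K)^{-1}$ for $(\mathrm{L}_\pm)$ and $WAW$ for $(\mathrm{F})$. It is a coordinate system on $\cU$, and
\[
dA=M_0\,d\Theta\,M_0,
\]
where $M_0\in\PD(n)$ is $\pm(A-K)$ or $W^{-1}$, respectively. Define
\[
E(A)=\<A,\nabla\varphi_0(A)\>-\varphi_0(A),\qquad q(A)=\tr\big((M_0^{-1}A)^2\big).
\]
Thus $E(A)$ is the value of the Fenchel conjugate $\varphi_0^*$ at $\Theta$. We have
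\begin{equation}
\label{eq:dE}
dE=\<A,d\Theta\>,\qquad r\frac{d}{dr}E(rP)=q(rP)>0\quad(0\neq rP\in\cU).
\end{equation}
For the types $(\mathrm{L}_\pm)$,
\begin{equation}
\label{eq:E}
E(A)=\log|\det(A-K)|-\<K,(A-K)^{-1}\>-n.
\end{equation}
Let $J_0$ be the interval $(-\varphi_0(0),\infty)$ if $0\in\cU$, and let $J_0=\Real$ otherwise.

\begin{lemma}
\label{lem:ray}
Let $P\succeq0$ be nonzero, and suppose that the interval $\{r>0~|~rP\in\cU\}$ is nonempty, as it is for every $P\in\PD(n)$. Then $r\mapsto E(rP)$ is an increasing diffeomorphism of this interval onto $J_0$.
\end{lemma}
\begin{proof}
Let the interval be $(r_0,r_1)$ and put $A=rP$. By \eqref{eq:dE}, only the limits at the two ends need to be found.

As $r\to r_1$ we have $E(A)\to\infty$. This is clear for $(\mathrm{F})$. For $(\mathrm{L}_+)$, the determinant in \eqref{eq:E} tends to infinity and $(A-K)^{-1}$ stays bounded. For $(\mathrm{L}_-)$, the least eigenvalue $\mu$ of $K-A$ tends to zero, and $E(A)\geq n\log\mu+\lambda_{\min}(K)/\mu-n$.

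If $0\in\cU$, then $r_0=0$ and the other limit is $E(0)=-\varphi_0(0)$. If not, the type is $(\mathrm{L}_+)$ and $r_0P-K$ is singular. Since $\<A,\nabla\varphi_0(A)\>\leq0$, we get $E(A)\leq\log\det(A-K)\to-\infty$.
\end{proof}

\subsection{Scaled potentials}
\begin{definition}[scale function]
Let $J\subset J_0$ be a nonempty open interval, and put $\cD=\{A\in\cU\cap\PD(n)~|~E(A)\in J\}$. A $C^2$ function $\tau:J\to\Real_+$ is a scale function for $\varphi_0$ if the following conditions hold.
\begin{description}
\item[(S1)] $\tau(E(A))+\tau'(E(A))\,q(A)>0$ for all $A\in\cD$.
\item[(S2)] For each $P\in\PD(n)$, the function $r\mapsto r\,\tau(E(rP))$ maps $\{r>0~|~rP\in\cD\}$ onto $\Real_+$.
\end{description}
\end{definition}
By \eqref{eq:dE}, condition (S1) says that the function in (S2) has positive derivative. Therefore every $B\in\PD(n)$ has a unique representation
\begin{equation}
\label{eq:rep}
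B=tA,\qquad A\in\cD,\quad t=\tau(u),\quad u=E(A).
\end{equation}
We call $t$ the \emph{scale} of $B$. With a primitive $h$ of $\tau$, the \emph{scaled potential} of $(\varphi_0,\tau)$ is defined by
\[
\varphi(B)=\<B,\nabla\varphi_0(A)\>-h(u).
\]
In dual terms, the conjugate $\varphi_0^*$ is replaced by $h(\varphi_0^*)$.

\begin{lemma}
\label{lem:regular}
A scaled potential is a regular potential, and $\nabla\varphi(B)=\nabla\varphi_0(A)$.
\end{lemma}
\begin{proof}
As a function of $\Theta=\nabla\varphi_0(A)$, the matrix $B$ is $C^2$, with derivative
\begin{equation}
\label{eq:invHess}
X\longmapsto\tau(u)M_0XM_0+\tau'(u)\<A,X\>A.
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:CS}
\<A,X\>^2\leq q(A)\,\<X,M_0XM_0\>,
\end{equation}
with equality at $X=M_0^{-1}AM_0^{-1}$. So \eqref{eq:invHess} is positive definite exactly when (S1) holds. Consequently $\Theta$ is a $C^2$ function of $B$ with positive definite derivative. Finally, \eqref{eq:dE} yields $d\varphi=\<\Theta,dB\>+\<B,d\Theta\>-t\,du=\<\Theta,dB\>$.
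\end{proof}

\begin{example}
\label{ex:V}
For $(\mathrm{L}_+)$ with $K=0$ we have $E(A)=\log\det A-n$ and $q=n$. Let $V$ satisfy \eqref{eq:V}. The function $u(z)=\log(z/\nu(z)^n)-n$ has positive derivative, so we can define $\tau$ by $\tau(u(z))=\nu(z)$. Then $1+n\tau'/\tau=1/(1-n\beta)>0$, which is (S1). The matrix $A=B/\nu(\det B)$ solves \eqref{eq:rep}, which gives (S2). Since $\nabla\varphi(B)=-\nu(\det B)B^{-1}$, the scaled potential is $V(\det B)$ up to a constant.

Conversely, for any scale function the relation $\det B=\tau(u)^ne^{u+n}$ makes $t$ a $C^2$ function $\nu$ of $\det B$, with $\beta=\tau'/(\tau+n\tau')<1/n$. Hence $K=0$ gives exactly the $V$-potentials. The further conditions imposed in \cite{KO1} follow from \eqref{eq:V}. Indeed $V''=\nu(1-\beta)/z^2>0$, and $z/\nu^{n-1}=z^{1/n}(z/\nu^n)^{1-1/n}\to0$ as $z\to0$.
\end{example}

\begin{example}
\label{ex:exp}
For every base function and every $p>0$, the function $\tau(u)=e^{pu}$ on $J=J_0$ is a scale function. Condition (S1) is obvious, and (S2) follows from Lemma \ref{lem:ray}. For $(\mathrm{L}_+)$ with $K\succeq0$, the conjugate of the scaled potential is a positive multiple of $e^{p\<K,\Theta\>}\det(-\Theta)^{-p}$ on $\{\Theta\prec0\}$, up to an additive constant.
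\end{example}

\begin{example}
\label{ex:const}
A constant on $J_0$ is a scale function exactly when $\PD(n)\subset\cU$, that is, for $(\mathrm{F})$ and for $(\mathrm{L}_+)$ with $K\preceq0$. The constant $1$ gives $\varphi=\varphi_0$.
\end{example}

\section{quasi-Newton Updates with Rank-Two Corrections}
\label{sec:updates}
In this section we compute the update of a scaled potential and decide when it always exists. We then show that no other regular potential has an update of this form.

\subsection{Update formulae}
\begin{theorem}[update formula]
\label{thm:formula}
Let $\varphi$ be a scaled potential, and suppose that $B_{k+1}=B^\varphi[B_k;s,y]$ exists. Let $t_k$ and $t$ be the scales of $B_k$ and $B_{k+1}$, and put $\theta=t/t_k$. For the types $(\mathrm{L}_\pm)$, the matrix $B_{k+1}$ is given by \eqref{eq:main}. For the type $(\mathrm{F})$,
\[
B_{k+1}=\theta B_k+\frac{v\circ d}{v^\top s}-\frac{d^\top s}{(v^\top s)^2}\,vv^\top,
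\qquad v=W^{-1}s,\quad d=y-\theta B_ks.
\]
In particular, $\varphi$ has the scaled rank-two property.
\end{theorem}
\begin{proof}
Write $B_k=t_kA_k$ and $B_{k+1}=tA_{k+1}$. By \eqref{eq:opt} and Lemma \ref{lem:regular},
\[
\nabla\varphi_0(A_{k+1})-\nabla\varphi_0(A_k)\in\cN_s,\qquad A_{k+1}s=y/t.
\]
For $(\mathrm{L}_\pm)$, this is condition \eqref{eq:opt} for the potential $-\log\det$ and the positive definite matrices $\pm(A_k-K)$ and $\pm(A_{k+1}-K)$. Fletcher's theorem gives
\[
\pm(A_{k+1}-K)=B^{BFGS}[\pm(A_k-K);s,\pm\hat y/t].
\]
Since $(A_k-K)s=w/t_k$, this reads
\[
A_{k+1}=A_k-\frac{ww^\top}{t_k\,s^\top w}+\frac{\hat y\hat y^\top}{t\,s^\top\hat y},
\]
and multiplication by $t$ gives \eqref{eq:main}. For $(\mathrm{F})$ we obtain $B_{k+1}-\theta B_k\in\cN_v$. As $v^\top s>0$, exactly one element of $\cN_v$ maps $s$ to $d$, and it is the stated correction.
\end{proof}

An update can be used with a line search only if it exists for the pairs $(s,y)$ that the search may return. The next theorem, proved in Appendix \ref{app:exist}, says when this is guaranteed.

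\begin{theorem}[existence]
\label{thm:exist}
A scaled potential is solvable if and only if its base function is of type $(\mathrm{L}_+)$ with $K\succeq0$.
\end{theorem}

By Example \ref{ex:V}, the case $K=0$ of Theorems \ref{thm:formula} and \ref{thm:exist} is \cite[Theorem 4]{KO1}.

\subsection{Classification of the potentials}
We can now state the main result.

\begin{theorem}[classification]
\label{thm:class}
Let $n\geq4$, and let $\varphi$ be a regular potential.
\begin{description}
\item[(a)] $\varphi$ has the scaled rank-two property if and only if it is the sum of a scaled potential and an affine function.
\item[(b)] $\varphi$ is solvable and has the scaled rank-two property if and only if it is such a sum with base function $-\log\det(A-K)$, where $K\succeq0$.
\end{description}
\end{theorem}
Sufficiency in (a) is Theorem \ref{thm:formula}, and necessity is proved in Appendix \ref{app:class}. Part (b) follows from (a) and Theorem \ref{thm:exist}. The theorem covers every dimension in which the property is a restriction. For $n\leq3$ all potentials have it, because we may take $\theta$ to be an eigenvalue of $B^{-1}B'$.

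If no rescaling is allowed, we obtain a converse to the results of Fletcher and Greenstadt.

\begin{corollary}
Let $n\geq4$. A regular potential satisfies $\rank(B^\varphi[B;s,y]-B)\leq2$ whenever the update exists if and only if it is equivalent to $\tr(WBWB)$ with $W\succ0$, or to $-\log\det(B+C)$ with $C\succeq0$. Among these, only $-\log\det B$ is solvable.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:class} we may assume that $\varphi$ is scaled. By \eqref{eq:opt}, the matrix with gradient $\nabla\varphi(B)+\varepsilon ss^\top$ is an update of $B$ for small $\varepsilon$. Differentiating at $\varepsilon=0$, we see that \eqref{eq:invHess} maps $ss^\top$ to a matrix of rank at most two. This rank is at least $n-1\geq3$ unless $\tau'(u)=0$. So $\tau$ is a constant $t$, we have $\PD(n)\subset\cU$, and $\varphi(B)=t\varphi_0(B/t)$ up to a constant. Example \ref{ex:const} gives the list. The remaining claims follow from Theorems \ref{thm:formula} and \ref{thm:exist}.
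\end{proof}

\subsection{Computation of the scale}
Let the base function be $(\mathrm{L}_+)$ with $K\succeq0$. We explain how to find $t$ in \eqref{eq:main}. Put $H=(A_k-K)^{-1}$. For $t>0$ with $s^\top\hat y>0$, where $\hat y=y-tKs$, define
\[
A(t)=K+B^{BFGS}[A_k-K;s,\hat y/t],\qquad g(t)=E(A(t)).
\]
Substituting the determinant and the inverse of the BFGS matrix into \eqref{eq:E}, we get
\[
g(t)=E(A_k)+\log\frac{t_k\,s^\top\hat y}{t\,s^\top w}
+\frac{2s^\top KH\hat y}{s^\top\hat y}
-s^\top Ks\,\frac{\hat y^\top H\hat y+t\,s^\top\hat y}{(s^\top\hat y)^2}.
\]
By Theorem \ref{thm:exist} and the proof of Theorem \ref{thm:formula}, the scale of $B_{k+1}$ solves
\begin{equation}
\label{eq:scalar}
\frac{t}{\tau(g(t))}=1,\qquad g(t)\in J.
\end{equation}

The left-hand side is defined on an interval and is strictly increasing there. To see this, put $\Theta(t)=\nabla\varphi_0(A(t))$, and let a dot denote $d/dt$. We have $\dot\Theta\in\cN_s$, and $tA(t)s=y$ gives $(A+t\dot A)s=0$. Hence
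\[
\dot g=\<A,\dot\Theta\>=-tm,\qquad m:=\<\dot A,\dot\Theta\>=\<\dot\Theta,M_0\dot\Theta M_0\>>0.
\]
Thus $g$ is decreasing, and \eqref{eq:CS} gives $t^2m\leq q(A)$. By (S1),
\[
t\frac{d}{dt}\log\frac{t}{\tau(g(t))}=1+\frac{\tau'(g(t))}{\tau(g(t))}\,t^2m>0.
\]
Therefore \eqref{eq:scalar} has exactly one root, which can be found by bisection.

One starts from any $A_0\in\cD$ and $B_0=\tau(E(A_0))A_0$. In each step, the vectors $Ks$, $Hy$, $HKs$ and a few inner products are computed once. After that, an evaluation of $g$ takes $O(1)$ operations. The matrices $B_k$, $B_k^{-1}$ and $H$ are updated by rescalings and rank-two corrections. A step thus costs $O(n^2)$ operations and one scalar equation, as it does for $V$-BFGS.

\section{Invariance of Update Formulae for General Potentials}
\label{sec:invariance}
Under the change of variables $\widetilde x=Tx$ with $T\in\GL(n)$, the data $(B,s,y)$ become $(T^{-\top}BT^{-1},Ts,T^{-\top}y)$. As in \cite{KO1}, we call the update \emph{invariant under $T$} if
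\begin{equation}
\label{eq:invariance}
B^\varphi[T^{-\top}BT^{-1};Ts,T^{-\top}y]=T^{-\top}B^\varphi[B;s,y]\,T^{-1}
\end{equation}
for all data, where one side exists exactly when the other does. In this section potentials are only $C^1$ and strictly convex, and neither solvability nor a rank condition is assumed.

The key fact is that the divergence can be recovered from the update. Finitely many step directions suffice. Let $e_1,\ldots,e_n$ be the standard basis, and let $S$ consist of the $n^2$ vectors $e_i$ and $e_i\pm e_j$ with $i<j$.

\begin{theorem}[the update determines the divergence]
\label{thm:rigid}
Let $\varphi$ and $\chi$ be potentials. Suppose that $B^\chi[B;s,y]$ exists and equals $B^\varphi[B;s,y]$ whenever $s\in S$ and the latter exists. Then $\varphi$ and $\chi$ are equivalent.
\end{theorem}
\begin{proof}
The map $\nabla\varphi$ is continuous and injective. By invariance of domain, it is a homeomorphism onto a connected open set $\Omega$. Let $F(\Theta)=\nabla\chi((\nabla\varphi)^{-1}(\Theta))$. Fix $\Theta_0\in\Omega$, and put $F_0(X)=F(\Theta_0+X)-F(\Theta_0)$ for small $X$. By \eqref{eq:opt} and the hypothesis,
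\begin{equation}
\label{eq:preserve}
X'-X\in\cN_s\ \Longrightarrow\ F_0(X')-F_0(X)\in\cN_s\qquad(s\in S).
\end{equation}

Let $\xi\in S$. The hyperplane $\xi^\perp$ has a basis $s_1,\ldots,s_{n-1}$ in $S$, and
\[
\cN_{s_1}+\cdots+\cN_{s_{n-1}}=\{X\in\Sym(n)~|~\xi^\top X\xi=0\}.
\]
Suppose that $\xi^\top X\xi=\xi^\top X'\xi$. Then $X'-X$ is a sum of elements of the spaces $\cN_{s_i}$, each of norm $O(\|X'-X\|)$. If $X$ and $X'$ are small, we can apply \eqref{eq:preserve} to these summands in turn, and we get $\xi^\top F_0(X)\xi=\xi^\top F_0(X')\xi$. Hence, near zero,
\[
\xi^\top F_0(X)\xi=f_\xi(\xi^\top X\xi)
\]
for a continuous function $f_\xi$ with $f_\xi(0)=0$.

Fix $i<j$, and write $f_i,f_j,f_\pm$ for the functions belonging to $e_i,e_j,e_i\pm e_j$. With $a=X_{ii}$, $b=X_{ij}$ and $c=X_{jj}$, the parallelogram law gives
\[
f_+(a+c+2b)+f_-(a+c-2b)=2f_i(a)+2f_j(c)
\]
for all small $a,b,c$. Taking $b=0$, we see that $f_i(a)+f_j(c)$ depends only on $a+c$. So $f_i$ and $f_j$ coincide and are additive near zero, and by continuity $f_i(a)=f_j(a)=\alpha a$. The constant $\alpha$ is then the same for all pairs $i<j$. Taking $a=b=c$ gives $f_+(4a)=4\alpha a$. It follows that $F_0(X)=\alpha X$ near zero.

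Since $\Omega$ is connected, $F(\Theta)=\alpha\Theta+\Lambda$ on $\Omega$, with constant $\alpha$ and $\Lambda$. Thus $\nabla\chi=\alpha\nabla\varphi+\Lambda$, and $\alpha>0$ because both potentials are strictly convex.
\end{proof}

Recall that the power potential is $(1-(\det B)^\gamma)/\gamma$ with $\gamma<1/n$, read as $-\log\det B$ when $\gamma=0$.

\begin{theorem}[invariant updates]
\label{thm:inv}
Let $n\geq2$, and let $\varphi$ be any potential.
\begin{description}
\item[(a)] The update is invariant under all $T\in\SL(n)$ if and only if $\varphi$ is equivalent to a function of $\det B$.
\item[(b)] The update is invariant under all $T\in\GL(n)$ if and only if $\varphi$ is equivalent to a power potential.
\end{description}
\end{theorem}
\begin{proof}
Put $\varphi_T(B)=\varphi(T^\top BT)$. The right-hand side of \eqref{eq:invariance} is the update of the transformed data under $\varphi_T$. By Theorem \ref{thm:rigid}, invariance under $T$ therefore holds if and only if
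\begin{equation}
\label{eq:cocycle}
\varphi_T(B)=a_T\varphi(B)+\<\Lambda_T,B\>+b_T
\end{equation}
for some $a_T>0$, $\Lambda_T\in\Sym(n)$ and $b_T\in\Real$. This proves sufficiency in both (a) and (b).

Suppose that \eqref{eq:cocycle} holds on $\SL(n)$. The coefficients are unique, and $\varphi_{T'T}=(\varphi_T)_{T'}$. So $T\mapsto a_T$ is a homomorphism into $\Real_+$. Since $\SL(n)$ equals its commutator subgroup, $a_T=1$. Then $b_T$ is an additive homomorphism, so $b_T=0$, and
\begin{equation}
\label{eq:Lambda}
\Lambda_{T'T}=\Lambda_{T'}+T'\Lambda_TT'^\top.
\end{equation}
It remains to remove $\Lambda_T$. For smooth $\varphi$ this is the theorem of Ishi \cite{Ishi}; we give a direct argument that needs only one derivative.

Averaging $\varphi_R$ over $R\in\SO(n)$ changes $\varphi$ by a linear function. So we may assume $\Lambda_R=0$ on $\SO(n)$, and then $\Lambda_{RTR'}=R\Lambda_TR^\top$ for $R,R'\in\SO(n)$. Now $\varphi(B)$ depends only on the eigenvalues of $B$. In particular it is invariant under sign changes of the coordinates, so its gradient at a diagonal matrix is diagonal.

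Let $\Delta=\mathrm{diag}(\delta_i)$ and $\Delta'=\mathrm{diag}(\delta_i')$ be positive diagonal matrices in $\SL(n)$. Then $\Lambda_\Delta=\Delta\nabla\varphi(\Delta^2)\Delta-\nabla\varphi(I)$ is diagonal. Applying \eqref{eq:Lambda} to $\Delta\Delta'=\Delta'\Delta$ gives
\[
(\Lambda_\Delta)_{ii}\big((\delta_i')^2-1\big)=(\Lambda_{\Delta'})_{ii}(\delta_i^2-1).
\]
Fixing $\Delta'$ with all $\delta_i'\neq1$, we obtain $(\Lambda_\Delta)_{ii}=c_i(\delta_i^2-1)$. Conjugation by signed permutation matrices in $\SO(n)$ shows that all $c_i$ equal one number $c$. By the singular value decomposition, $\Lambda_T=c(TT^\top-I)$ on $\SL(n)$. Hence $\varphi(B)-c\tr B$ is $\SL(n)$-invariant. The orbits of $\SL(n)$ are the level sets of the determinant, and (a) follows.

For (b) we may now assume $\varphi(B)=V(\det B)$ with $V$ of class $C^1$. Then $\nabla\varphi(B)=-\nu(\det B)B^{-1}$, where $\nu(z)=-zV'(z)$. Take two distinct matrices in $\PD(n)$ with determinant $z$. Strict monotonicity of $\nabla\varphi$ at this pair gives $\nu(z)>0$. For $T=x^{1/(2n)}I$, differentiating \eqref{eq:cocycle} shows that
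\[
\big(a_T\nu(z)-\nu(xz)\big)B^{-1}=\Lambda_T
\]
at both matrices, so $\nu(xz)=a_T\nu(z)$. As in \cite[Theorem 6]{KO1}, the function $\nu/\nu(1)$ is therefore multiplicative, and continuity gives $\nu(z)=\nu(1)z^\gamma$. Finally, $\frac{d}{dr}\varphi(rI)=-n\nu(1)r^{n\gamma-1}$ is strictly increasing, so $\gamma<1/n$.
\end{proof}

\begin{corollary}
\label{cor:inv}
The $\GL(n)$-invariant updates that arise from \eqref{eq:problem} are exactly those of the form \eqref{eq:VBFGS} with
\[
\theta=\Big(\frac{s^\top y}{s^\top B_ks}\Big)^{\rho},\qquad-\frac1{n-1}<\rho<1.
\]
In particular, no potential in \eqref{eq:problem} yields the self-scaling update with $\rho=1$. No potential yields a fixed convex combination of the BFGS and DFP updates other than BFGS itself.
\end{corollary}
\begin{proof}
The power potential gives this formula with $\rho=\gamma/(1-(n-1)\gamma)$ \cite[Example 5]{KO1}. The other updates named are $\GL(n)$-invariant, so it suffices to show that they are not on the list. Different exponents $\rho$ give different updates. If $s^\top y=s^\top B_ks$ and $y\neq B_ks$, every update on the list equals BFGS, whereas DFP exceeds BFGS by $(y-B_ks)(y-B_ks)^\top/s^\top y$.
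\end{proof}
The exponent $\rho=1$ was excluded for $V$-potentials in \cite[Proposition 2]{KO2}. The classical derivation of DFP from a weighted Frobenius norm \cite{DS} does not contradict Corollary \ref{cor:inv}, because its weight depends on $(s,y)$.

\begin{remark}
For $K\neq0$ the update \eqref{eq:main} is not a $V$-BFGS update. If it were, Theorem \ref{thm:rigid} would make \eqref{eq:invHess} a positive multiple of the corresponding map for $K=0$. The image of $ss^\top$ has the form $aa^\top+cB$. Here $c$ is the least eigenvalue of that image relative to $B$, so $a$ is determined up to sign. Thus $(A-K)s$ would be parallel to $As$ for all $s$. Then $K$ would be a multiple of every $A$ in the open set $\cD$, which forces $K=0$.
\end{remark}

\begin{remark}
The DFP-type extension in \cite{KO1} minimizes $D_\varphi(B^{-1},B_k^{-1})$ subject to $Bs=y$. This is \eqref{eq:problem} for the inverse matrices, with $s$ and $y$ exchanged. For $\theta\neq0$ the matrices $B'-\theta B$ and $B'^{-1}-\theta^{-1}B^{-1}$ have the same rank, and inversion replaces $T$ by $T^{-\top}$. Hence Theorems \ref{thm:class} and \ref{thm:inv} hold for that extension too.
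\end{remark}

\section{Concluding Remarks}
\label{sec:conclusion}
The $V$-potentials combine two properties, an update of scaled rank-two form and invariance under $\SL(n)$. We have determined the potentials that have each property separately. Invariance forces a function of the determinant. The rank-two form, together with solvability, allows one more ingredient, a positive semidefinite matrix $K$. The resulting updates maintain the lower bound $B_k\succ t_kK$.

Two questions remain. Theorem \ref{thm:class} assumes the regularity that the $V$-potentials have, and we do not know whether an analogous statement holds for $C^1$ potentials. We have also not studied the convergence or the numerical behaviour of the methods with $K\neq0$. For $K=0$, global convergence on uniformly convex objectives is proved in \cite{KO2} when $\nu$ is bounded above and away from zero.

\appendix
\section{Proof of Theorem \ref{thm:exist}}
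\label{app:exist}
We first show that, in the solvable case, the gradient is unbounded near every nonzero boundary point.

\begin{lemma}
\label{lem:steep}
Let $\varphi$ be a scaled potential of type $(\mathrm{L}_+)$ with $K\succeq0$. If $B_j\in\PD(n)$ converges to $B_*\neq0$ and $\Theta_j=\nabla\varphi(B_j)$ is bounded, then $B_*\in\PD(n)$.
\end{lemma}
\begin{proof}
Write $B_j=t_jA_j$ and $u_j=E(A_j)$ as in \eqref{eq:rep}. For some $\delta>0$ we have $A_j-K=-\Theta_j^{-1}\succeq\delta I$, and hence $B_j\succeq t_j\delta I$.

Suppose that $B_*$ is singular. Then $t_j\to0$, and $\|A_j\|\to\infty$ because $B_*\neq0$. So $\det(A_j-K)\to\infty$. By \eqref{eq:E},
\[
u_j+n=\log\det(A_j-K)+\<K,\Theta_j\>.
\]
It follows that $u_j\to\infty$ and $u_j+n\leq n\log\|A_j\|$. Choose $r_j$ with $E(r_jI)=u_j$. Then $r_j\to\infty$ by Lemma \ref{lem:ray}, and \eqref{eq:E} gives $u_j+n=n\log r_j+o(1)$. Therefore
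\[
\|B_j\|=\tau(u_j)\|A_j\|\geq(1+o(1))\,r_j\,\tau(E(r_jI)).
\]
By (S1) and (S2) the right-hand side tends to infinity, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Let the type be $(\mathrm{L}_+)$ with $K\succeq0$, and let $s^\top y>0$. Extend $D_\varphi(\cdot,B_k)$ by $+\infty$ outside $\PD(n)$, and let $\psi\geq0$ be its lower semicontinuous hull. This convex function vanishes at $B_k$ and has a positive minimum on a small sphere around $B_k$. Its sublevel sets are therefore compact. The closed set $\{B\succeq0~|~Bs=y\}$ contains $B^0=B^{BFGS}[B_k;s,y]\in\PD(n)$. So $\psi$ attains a finite minimum on this set at some $B_*$, and $B_*\neq0$ because $y\neq0$.

For $0<\varepsilon<1$, put $B_\varepsilon=(1-\varepsilon)B_*+\varepsilon B^0$ and $G_\varepsilon=\nabla\psi(B_\varepsilon)$. The convex function $\varepsilon\mapsto\psi(B_\varepsilon)$ is minimal at $0$, so $\<G_\varepsilon,B^0-B_\varepsilon\>\geq0$. For all $Z$ in a small fixed ball around zero,
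\[
\psi(B^0+Z)\geq\psi(B_\varepsilon)+\<G_\varepsilon,B^0+Z-B_\varepsilon\>\geq\<G_\varepsilon,Z\>.
\]
Thus $G_\varepsilon$ is bounded. By Lemma \ref{lem:steep}, $B_*\in\PD(n)$, and $B_*$ solves \eqref{eq:problem}.

Now consider any other base function. There is a unit vector $v$ such that the open ray through $P=I-vv^\top$ meets $\cU$. For $(\mathrm{F})$ and $(\mathrm{L}_-)$ any $v$ will do, and for $(\mathrm{L}_+)$ we take an eigenvector of $K$ with negative eigenvalue. By Lemma \ref{lem:ray}, there is $A_*=rP\in\cU$ with $r>0$ and $E(A_*)\in J$. Put $B_*=\tau(E(A_*))A_*$ and $\Theta_*=\nabla\varphi_0(A_*)$, and evaluate $M_0$ at $A_*$.

Choose $s\notin\Real v$ with $v^\top M_0s\neq0$, and put $y=B_*s$. Then $s^\top y>0$. For small $\varepsilon>0$, the matrix
\[
A_\varepsilon=A_*+\varepsilon M_0ss^\top M_0
\]
is positive definite and lies in $\cD$. Let $B_\varepsilon=\tau(E(A_\varepsilon))A_\varepsilon$. The difference $\nabla\varphi(B_\varepsilon)-\Theta_*$ is a multiple of $ss^\top$; for $(\mathrm{L}_\pm)$ this is the Sherman--Morrison formula. Moreover $(B_\varepsilon,\nabla\varphi(B_\varepsilon))\to(B_*,\Theta_*)$ as $\varepsilon\to0$.

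Suppose that $B'=B^\varphi[B_\varepsilon;s,y]$ exists for one such $\varepsilon$. Then $\nabla\varphi(B')-\Theta_*\in\cN_s$ and $(B'-B_*)s=0$, so
\[
\<\nabla\varphi(B')-\Theta_*,B'-B_*\>=0.
\]
On the other hand, $B''=(B'+B_*)/2$ is positive definite and differs from $B'$. Strict monotonicity of $\nabla\varphi$, and monotonicity in the limit $\varepsilon\to0$, give
\[
\<\nabla\varphi(B')-\nabla\varphi(B''),B'-B_*\>>0,\qquad
\<\nabla\varphi(B'')-\Theta_*,B'-B_*\>\geq0.
\]
Their sum contradicts the previous equality. Hence $\varphi$ is not solvable.
\end{proof}

\section{Proof of Theorem \ref{thm:class}}
\label{app:class}
We first find the form of the inverse Hessian at a single point. This is a linear preserver problem, akin to the one in \cite{Lim} but posed modulo multiples of $B$. We then integrate, using the symmetry of third derivatives as in proofs of Liouville's theorem on conformal maps; see \cite{Bertram} for the version of that theorem for Jordan algebras. The following lemma belongs to the known theory of spaces of symmetric matrices of bounded rank \cite{LR}, and we include a proof for completeness.

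\begin{lemma}
\label{lem:space}
Let $n\geq4$, and let $\mathcal{Y}$ be an $n$-dimensional subspace of $\Sym(n)$ whose elements have rank at most two. Then $\mathcal{Y}=\cN_v$ for some $v\neq0$.
\end{lemma}
\begin{proof}
The sum of two independent symmetric matrices of rank one has rank two, so $\mathcal{Y}$ contains a matrix $P$ of rank two. After a congruence, $P=\mathrm{diag}(P_1,0)$ with $P_1$ invertible of size two. Partition $Y\in\mathcal{Y}$ accordingly. For small $\varepsilon$, the Schur complement
\[
\varepsilon Y_{22}-\varepsilon^2Y_{12}^\top(P_1+\varepsilon Y_{11})^{-1}Y_{12}
\]
in $P+\varepsilon Y$ vanishes. Hence
\[
Y_{22}=0,\qquad Y_{12}^\top P_1^{-1}Y_{12}=0,\qquad Y_{12}^\top P_1^{-1}Y_{11}P_1^{-1}Y_{12}=0.
\]
Since $\dim\mathcal{Y}>3$, we have $Y_{12}\neq0$ on a dense subset of $\mathcal{Y}$. The column space of such a block is one of the two isotropic lines of $P_1^{-1}$. A vector space is not the union of two proper subspaces, so a single isotropic line $\Real v_1$ contains the columns of every $Y_{12}$.

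The vector $a=P_1^{-1}v_1$ is orthogonal to $v_1$, so $a^\top Y_{12}=0$. The third identity gives $a^\top Y_{11}a=0$ on a dense subset, and hence on $\mathcal{Y}$. Thus the quadratic form of every $Y$ vanishes on $\Real a\oplus\Real^{n-2}=v^\perp$, where $v=(v_1,0)$. So $\mathcal{Y}\subset\cN_v$, and the dimensions agree.
\end{proof}

\begin{lemma}
\label{lem:linear}
Let $n\geq4$ and $B\in\PD(n)$, and let $\cL$ be a self-adjoint positive definite operator on $\Sym(n)$. Suppose that every $\cL(s\circ\lambda)$ is the sum of a multiple of $B$ and a matrix of rank at most two. Then there are $M\in\PD(n)$ and $c\in\Real$ such that
\begin{equation}
\label{eq:L}
\cL(X)=MXM+c\<B,X\>B.
\end{equation}
\end{lemma}
\begin{proof}
Replacing $\cL$ by $X\mapsto B^{-1/2}\cL(B^{-1/2}XB^{-1/2})B^{-1/2}$, we may assume $B=I$. Call $s\neq0$ \emph{generic} if $\cL^{-1}(I)\notin\cN_s$. This excludes at most two lines.

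\emph{Step 1: the multiple of $I$ can be chosen linearly.} Factor
\[
p(\mu;s,\lambda)=\det\big(\mu I-\cL(s\circ\lambda)\big)=\prod_ip_i^{m_i}
\]
into distinct irreducible real polynomials $p_i$, monic in $\mu$. The discriminant of $\prod_ip_i$ with respect to $\mu$ is a nonzero polynomial in $(s,\lambda)$. Where it does not vanish, the multiplicities of the eigenvalues are the numbers $m_i$. By hypothesis one of them, say $m_1$, is at least $n-2$. So $p_1$ has degree one in $\mu$, unless $n=4$ and $p=p_1^2$.

We claim that $p$ is not a square when $n=4$. Otherwise the eigenvalues of each $\cL(s\circ\lambda)$ form two equal pairs, and its traceless part $Y$ satisfies $Y^2=\frac14\<Y,Y\>I$. For a fixed generic $s$, these $Y$ form a four-dimensional space. In a suitable orthonormal basis, one of them is $\mathrm{diag}(I_2,-I_2)$. By polarization, the elements orthogonal to it anticommute with it, so their diagonal blocks vanish. They form a three-dimensional space, and hence a nonzero one has zero first column. This contradicts $Y^2=\frac14\<Y,Y\>I$.

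Thus $p_1=\mu-\ell(s,\lambda)$ for a polynomial $\ell$. There is no second linear factor of multiplicity at least $n-2$, since that would force $n=4$ and make $p$ a square. This uniqueness gives $\ell(s,\lambda)=\ell(\lambda,s)$ and $\ell(as,\lambda)=a\,\ell(s,\lambda)$ for $a\neq0$. So $\ell$ is a symmetric bilinear form, and $\ell(s,\lambda)=\<C,s\circ\lambda\>$ for some $C\in\Sym(n)$. The operator
\[
\cL_0(X)=\cL(X)-\<C,X\>I
\]
maps every $s\circ\lambda$ to a matrix of rank at most two.

\emph{Step 2: $\cL_0$ is a congruence up to sign.} The kernel of $\cL_0$ lies in $\Real\,\cL^{-1}(I)$. For generic $s$, Lemma \ref{lem:space} therefore gives $\cL_0(\cN_s)=\cN_{v(s)}$. Let $s,\lambda$ be generic and independent. The image of $\cN_s+\cN_\lambda$ has dimension at least $2n-2>n$, so $v(s)$ and $v(\lambda)$ are independent. Hence $\cL_0(s\circ\lambda)$ is a nonzero multiple of $v(s)\circ v(\lambda)$.

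Fix a generic $s_0$, and define $M\in\GL(n)$ by $\cL_0(s_0\circ\lambda)=v(s_0)\circ M\lambda$. Then $M\lambda$ is parallel to $v(\lambda)$ for all generic $\lambda\notin\Real s_0$. Consequently, for independent generic $s,\lambda\notin\Real s_0$, the matrix $s\circ\lambda$ is an eigenvector of the operator $X\mapsto M^{-1}\cL_0(X)M^{-\top}$. For fixed $s$ these eigenvectors are dense in $\cN_s$, so $\cN_s$ lies in a single eigenspace. These spaces $\cN_s$ intersect pairwise nontrivially and span $\Sym(n)$. So the operator is a nonzero scalar. After rescaling $M$, we have $\cL_0(X)=\kappa MXM^\top$ with $\kappa=\pm1$.

\emph{Step 3: symmetry and sign.} Since $\cL$ is self-adjoint,
\begin{equation}
\label{eq:adjoint}
\kappa(MXM^\top-M^\top XM)=(\tr X)\,C-\<C,X\>I.
\end{equation}
With $R=M^{-\top}M$, the operator $X\mapsto RXR^\top-X$ therefore has rank at most two. Suppose that $Rs$ and $s$ are independent for some $s$. The kernel of this operator on $\cN_s$ then lies in the line $\cN_s\cap\cN_{Rs}$, so its rank is at least $n-1\geq3$, a contradiction. Hence $R$ is scalar, and $M=\pm M^\top$. The left-hand side of \eqref{eq:adjoint} vanishes, and $X=I$ gives $C=cI$.

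Given $s\neq0$, choose $\lambda\neq0$ orthogonal to $s$ and $Ms$. Then
\[
0<\<s\circ\lambda,\cL(s\circ\lambda)\>=2\kappa\,(s^\top Ms)(\lambda^\top M\lambda).
\]
So $s^\top Ms\neq0$ for all $s\neq0$. It follows that $M$ is symmetric and definite, and that $\kappa=1$. Replacing $M$ by $-M$ if necessary, we obtain \eqref{eq:L}.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:class}(a)]
The map $\nabla\varphi$ is a $C^2$ diffeomorphism of $\PD(n)$ onto an open set $\Omega$, which is thus connected and simply connected. Let $B=B(\Theta)$ be its inverse, and let $\cL$ be the derivative of $B$. The operator $\cL$ is self-adjoint, positive definite, and $C^1$ in $\Theta$. We write $\partial_Z$ for the derivative in the direction $Z\in\Sym(n)$.

\emph{Step 1: the form of $\cL$.} By \eqref{eq:opt}, the matrix $B(\Theta+\varepsilon\,s\circ\lambda)$ is an update of $B(\Theta)$. So the difference quotient in $\varepsilon$ is a multiple of $B$ plus a matrix of rank at most two. The set of such matrices $Y$ is closed, because it is defined by requiring $B^{-1/2}YB^{-1/2}$ to have an eigenvalue of multiplicity at least $n-2$. Hence Lemma \ref{lem:linear} applies, and \eqref{eq:L} holds at every $\Theta\in\Omega$.

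The functions $c$ and $M$ are $C^1$. Indeed, for fixed $s\neq0$, the matrix $B^{-1/2}\cL(ss^\top)B^{-1/2}$ has the eigenvalue $c\,s^\top Bs$ with multiplicity $n-1$, and one larger simple eigenvalue. The simple eigenvalue and the trace are $C^1$. So $c$ is $C^1$, and so is $M=(\cL(I)-c(\tr B)B)^{1/2}$.

\emph{Step 2: the integrability condition.} Put $\Gamma(Z)=\partial_ZM-\frac c2\<B,Z\>M$. Differentiating \eqref{eq:L} and using $\partial_ZB=\cL(Z)$, we get
\begin{align*}
\partial_Z\partial_XB={}&\Gamma(Z)XM+MX\Gamma(Z)+(\partial_Zc)\<B,X\>B\\
&+c\<B,Z\>MXM+c\<B,X\>MZM+c\<\cL(Z),X\>B+c^2\<B,X\>\<B,Z\>B.
\end{align*}
The left-hand side and the second line are symmetric in $X$ and $Z$. For $X=\xi\xi^\top$ and $Z=\zeta\zeta^\top$ we conclude that
\begin{equation}
\label{eq:integrability}
(M\xi)\circ(\Gamma(Z)\xi)-(M\zeta)\circ(\Gamma(X)\zeta)=\omega(X,Z)\,B,
\end{equation}
where $\omega(X,Z)=(\partial_Xc)\<B,Z\>-(\partial_Zc)\<B,X\>$. Evaluate both quadratic forms at a nonzero vector orthogonal to $M\xi$ and $M\zeta$. Since $B\succ0$, we find $\omega(X,Z)=0$. By bilinearity, $\omega$ vanishes identically.

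For independent $\xi,\zeta$, the two terms on the left of \eqref{eq:integrability} are now equal, so they lie in $\cN_{M\xi}\cap\cN_{M\zeta}$. Thus
\[
\Gamma(Z)\xi=aM\zeta,\qquad\Gamma(X)\zeta=aM\xi
\]
with a common number $a=a(\xi,\zeta)$. The symmetric matrix $\Gamma(\zeta\zeta^\top)$ has range in $\Real M\zeta$, so it equals $\kappa(\zeta)M\zeta\zeta^\top M$ for a scalar $\kappa(\zeta)$. Comparing the two expressions for $a$ gives $\kappa(\xi)=\kappa(\zeta)$ whenever $\xi^\top M\zeta\neq0$. Any two nonzero vectors are related in this way to a common third vector, so $\kappa$ depends only on $\Theta$. By linearity,
\begin{equation}
\label{eq:dM}
\partial_ZM=\kappa\,MZM+\frac c2\<B,Z\>M\qquad(Z\in\Sym(n)).
\end{equation}

\emph{Step 3: the base function.} Since $\omega=0$ and $\cL$ is self-adjoint, the $C^1$ vector field $cB$ has a symmetric Jacobian. As $\Omega$ is simply connected, $cB=\nabla\log t$ for a positive $C^2$ function $t$ on $\Omega$, determined up to a constant factor. Put
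\[
A=B/t,\qquad M_0=M/\sqrt t,\qquad\sigma=\kappa\sqrt t.
\]
Then \eqref{eq:L} and \eqref{eq:dM} become
\[
\partial_ZA=M_0ZM_0,\qquad\partial_ZM_0=\sigma M_0ZM_0.
\]
The second equation is equivalent to $\partial_Z(M_0^{-1})=-\sigma Z$. So the entry $(M_0^{-1})_{ii}$ is locally a function of $\Theta_{ii}$ alone, with derivative $-\sigma$. Taking $i=1$ and $i=2$ shows that $\sigma$ is constant. By the choice of the factor in $t$, we may assume $\sigma\in\{0,1,-1\}$.

If $\sigma=0$, then $M_0$ is a constant $W^{-1}$, and $\Theta=WAW+\Lambda$ for a constant $\Lambda$. If $\sigma=\pm1$, then $A-\sigma M_0$ is a constant $K$, and $\sigma M_0^{-1}=\Lambda-\Theta$ for a constant $\Lambda$. Hence $\Theta=\Lambda-(A-K)^{-1}$ and $\sigma(A-K)\succ0$. When $\sigma=-1$, we also have $K=A+M_0\succ0$. In all three cases there is a base function $\varphi_0$ such that $A\in\cU$ and
\begin{equation}
\label{eq:normal}
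\nabla\varphi(B)=\nabla\varphi_0(A)+\Lambda.
\end{equation}

\emph{Step 4: the scale function.} By \eqref{eq:normal}, the map $B\mapsto A$ is a diffeomorphism of $\PD(n)$ onto a connected open set $\cD'\subset\cU\cap\PD(n)$. Regard $t$ as a function on $\cD'$. By \eqref{eq:dE},
\begin{equation}
\label{eq:dt}
d\log t=c\<B,d\Theta\>=ct\,dE.
\end{equation}
Fix $A_0\in\cD'$, and put $t_0=t(A_0)$ and
\[
\Sigma=\{A\in\cU\cap\PD(n)~|~E(A)=E(A_0)\}.
\]
By Lemma \ref{lem:ray}, the hypersurface $\Sigma$ meets every ray of $\PD(n)$ exactly once and transversally. It is therefore connected.

Let $\Sigma_0=\{A\in\Sigma\cap\cD'~|~t(A)=t_0\}$. By \eqref{eq:dt}, this set is open in $\Sigma$. It is also closed in $\Sigma$. Indeed, if $A_j\in\Sigma_0$ converges to $A\in\Sigma$, then $t_0A_j\to t_0A\in\PD(n)$. Continuity of $B\mapsto(A,t)$ at $t_0A$ shows that $A\in\cD'$ and $t(A)=t_0$. Hence $\Sigma_0=\Sigma$.

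Thus $\cD'$ is a union of whole level sets of $E$ in $\cU\cap\PD(n)$, and $t$ is constant on each of them. In other words, $\cD'=\cD$ for the open interval $J=E(\cD')$, and $t=\tau(E(A))$. Restriction to the ray through $I$ shows that $\tau$ is $C^2$. The operator $\cL$ equals \eqref{eq:invHess} and is positive definite, which gives (S1). The map $A\mapsto tA$ preserves rays and is onto $\PD(n)$, which gives (S2). By \eqref{eq:normal} and Lemma \ref{lem:regular}, $\varphi$ differs from the scaled potential of $(\varphi_0,\tau)$ by an affine function.
\end{proof}

\end{document}
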